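\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\setlist[enumerate]{itemsep=3pt,topsep=5pt}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dirac}{\boldsymbol\delta}
\newcommand{\mesh}{\mathfrak h}
\newcommand{\st}{\xrightarrow{\mathcal L\text{-}s}}
\newcommand{\ip}{\xrightarrow{\Pp}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
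\DeclareMathOperator{\sgn}{sgn}

\title{Phase transitions for non-normalized functionals\\
on time grids with a vanishing sampling intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}
\begin{abstract}
We sample an It\^o semimartingale along the recursion
$\tau_{i+1}^n-\tau_i^n=(n\theta_{\tau_i^n})^{-1}$ with an intensity
$\theta=a|Y|^\alpha$ that may vanish. Here $a$ is c\`adl\`ag and locally
bounded away from zero, and $Y$ is an It\^o semimartingale with $Y_0\ne0$.
The volatility of $Y$ is H\"older in conditional mean and nondegenerate near
its zeros. Its jumps have activity below two, and are absent if $\alpha\ge2$.
For $\alpha\le2$ the longest sampling intervals converge to a Poisson process
driven by the local time of $Y$ at zero. Where this local time is positive,
the mesh has order $n^{-(2-\alpha)/(2+\alpha)}$ for $\alpha<2$, has order
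$(\log n)^{-2}$ for $\alpha=2$, and does not vanish for $\alpha>2$.
For $\alpha\le2$ we find the fixed-time limit law of non-normalized
functionals of power $p=2$ or $p>3$. The classical limit holds below
$\alpha=2(p-1)/(p+1)$, a conditionally stable law of index $2/(p\alpha)$
replaces it above this value, and their sum appears at the threshold.
The variance-optimal recursive grid for a scalar stochastic integral is
exactly critical when the derivative of the integrand has simple zeros.
Its error acquires a stable term of index $2/3$, which a cap on the step
size removes precisely when the cap is $o(n^{-1/3})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider an It\^o semimartingale $X$ observed at the times
\begin{equation}\label{eq:grid}
 \tau_0^n=0,\qquad \tau_{i+1}^n=\tau_i^n+h_i^n,\qquad
 h_i^n=\frac1{n\theta_{\tau_i^n}},
\end{equation}
where the intensity $\theta$ is adapted. We are interested in the sums
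$\sum_if(X_{\tau^n_{i+1}}-X_{\tau^n_i})$ and in Riemann approximations of
stochastic integrals. For constant $\theta$, their limit theory can be found
in Jacod \cite{Jacod08} and Jacod and Protter \cite{JP}.

Lindberg and Rootz\'en \cite{LR} studied \eqref{eq:grid} for strictly
positive $\theta$, and used it to optimize the error of discrete hedging.
Guo \cite{Guo} proved a fixed-time stable limit theorem on this grid for
semimartingales with jumps and test functions with
$\norm{D^2f(x)}=o(\norm x)$, when $\theta$ and $1/\theta$ are locally bounded.
Deterministic examples in \cite{Guo} show that the bound on $1/\theta$ cannot
just be dropped. That paper leaves open what can replace the bound, and what
the limit is when the theorem fails. Other irregular schemes are treated in
\cite{BV,Fuk10,Fuk11,HJY,VZ} and \cite[Chapter 14]{JP}, and efficient schemes
based on hitting times in \cite{Fuk11,Fuk14,GL}. In the central limit theorems
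of these works, the continuous part of $X$ on its own produces a
conditionally Gaussian error.

Zeros of the intensity occur in the very problem that motivates the
recursion. To approximate $\int H(s,X_s)\,dX_s$ when $X$ has volatility
$\sigma$, the variance-optimal choice is $\theta=|\partial_xH|\sigma^2$.
It vanishes whenever $\partial_xH$, the gamma of the hedged position, changes
sign. The zero set of $\theta$ is then a level set of a diffusion. A grid
point that falls close to this set is followed by a very long interval, and
that interval in turn displaces all later grid points.

We determine the effect of this feedback for $\theta=a|Y|^\alpha$, under the
assumptions of Section~\ref{sec:model}. They require $Y$ to be diffusive near
zero, and continuous if $\alpha\ge2$. There are three results.

First, for $\alpha\le2$ the longest intervals form in the limit a Poisson
process whose clock is a weighted local time of $Y$ at zero
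(Theorem~\ref{thm:gaps}). Their length is of order
$n^{-(2-\alpha)/(2+\alpha)}$ if $\alpha<2$. At a quadratic zero, which is the
typical zero of a smooth nonnegative intensity, it is of order $(\log n)^{-2}$.
For $\alpha>2$ the mesh does not tend to zero once local time has accumulated.

Second, functionals of power $p=2$ or $p>3$ undergo a phase transition at
$\alpha_p=2(p-1)/(p+1)$ (Theorem~\ref{thm:main}). We obtain the rate and the
limit law for every $\alpha\le2$, assuming only the standard hypothesis (H)
on $X$. In particular, the conclusion of \cite{Guo} holds for its whole class
of test functions when $\alpha\le1$, and this exponent is sharp. For realized
variance the threshold is $2/3$. The classical limit theorem can therefore
fail even though its asymptotic variance $2\int\sigma^4/\theta$ is finite.

Third, for a continuous scalar $X$, the optimal design sits exactly at the
transition when $\partial_xH$ has simple zeros (Theorem~\ref{thm:hedge}).
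The rate remains $\sqrt n$, but the limit contains an additional term with
infinite absolute mean. A cap on the step size removes this term if and only
if the cap is $o(n^{-1/3})$.

A heuristic explains the scales for $\alpha<2$. A step started at distance
$r=n^{-1/(2+\alpha)}$ from zero moves $Y$ by about $r$. Roughly $1/r$ grid
points come that close to zero, so the closest one lies at distance about
$r^2$. It is followed by an interval of length $1/(nr^{2\alpha})=r^{2-\alpha}$.

On a regular grid, sums over observations near a level converge to local
time; see Jacod \cite{Jacod98}. The closest approaches of a random walk to a
point are studied by P\`ene, Saussol and Zweim\"uller \cite{PSZ}, and sums of
negative powers of an integrated process by P\"otscher \cite{Pot} and Sakarya
and de Jong \cite{SdJ}. These are the closest precedents we know for
Theorem~\ref{thm:gaps}. In those settings a close approach does not alter the
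observation times. Here it does, and the constant in the limit comes from the
invariant measure of a Markov chain whose variance is singular at the origin.

The proof needs a local limit theorem for the non-Markov process $Y$. We
obtain it by iterating the one-step Euler approximation of Fournier and
Printems \cite{FP}. Convergence of the long intervals is then derived from
their compensators, in the spirit of Durrett and Resnick \cite{DR}. A general
criterion for stable convergence to discontinuous limits is given by Brutsche
\cite{Bru}; we use a direct product martingale. As in \cite{Guo}, we condition
at left endpoints and test against bounded martingales, and the truncation of
jumps follows \cite[Chapter 5]{JP}.

Section~\ref{sec:main} states the theorems, and Section~\ref{sec:role} draws
three consequences. Section~\ref{sec:zeros} counts the grid points near the
zeros of $\theta$. Section~\ref{sec:marks} proves the joint convergence of all
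local marks. Section~\ref{sec:lemmas} contains the remaining estimates, and
Section~\ref{sec:proof} concludes the proofs.

\section{Notation and main results}\label{sec:main}

\subsection{Model and assumptions}\label{sec:model}

We work on a filtered space $(\Omega,\F,(\F_t),\Pp)$ under the usual
conditions. It carries a $d'$-dimensional $(\F_t)$-Brownian motion $W$ and an
$(\F_t)$-Poisson measure $\mu$ on $\R_+\times E$ with compensator
$ds\,\lambda(dz)$. Write $\tilde\mu$ for the compensated measure. A process
\begin{equation}\label{eq:X}
 X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s
 +(\delta\ind_{\{\norm\delta\le1\}})\star\tilde\mu_t
 +(\delta\ind_{\{\norm\delta>1\}})\star\mu_t
\end{equation}
satisfies (H) if $b$ is locally bounded, $\sigma$ is adapted and c\`adl\`ag,
and $\delta$ is predictable with $\norm{\delta(s,z)}\wedge1\le\Gamma_m(z)$ for
$s\le R_m$. Here $R_m\uparrow\infty$ are stopping times, and the $\Gamma_m$
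are deterministic with $\int\Gamma_m^2\,d\lambda<\infty$. Our assumptions are
as follows.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \textbf{Observed process.} $X$ is $\R^d$-valued and satisfies (H).
 We put $c_s=\sigma_s\sigma_s^\top$.
\item \textbf{Sampling intensity.} $\theta_s=a_s|Y_s|^\alpha$, where
 $\alpha>0$ and $a$ is adapted and c\`adl\`ag, with $\inf_{s\le t}a_s>0$ for
 all $t$.
\item \textbf{Vanishing factor.} $Y$ is a real process of the form
 \eqref{eq:X} that satisfies (H), with data
 $b^Y,\sigma^Y,\delta^Y,\Gamma^Y_m,R_m$. With $v_s=\norm{\sigma^Y_s}$, almost
 surely
 \[
  Y_0\ne0,\qquad \inf_{s\le t}(|Y_s|+v_s)>0\quad\text{for all }t.
 \]
 There are $\beta\in[1,2)$, $\beta'>0$ and constants $K_m$ such that
 $\int(\Gamma_m^Y)^\beta d\lambda<\infty$ and
 \begin{equation}\label{eq:holder}
  \E\Bigl[\sup_{0\le u\le h,\ s+u<R_m}
   \norm{\sigma^Y_{s+u}-\sigma^Y_s}^2\wedge1\Bigm|\F_s\Bigr]\le K_mh^{\beta'}
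  \qquad(s,h\ge0).
 \end{equation}
 If $\alpha\ge2$, then $Y$ is continuous.
\end{enumerate}
Condition \eqref{eq:holder} holds if $\sigma^Y$ itself satisfies (H). It also
holds if the paths of $\sigma^Y$ are locally H\"older of some fixed order,
however small. No independence is assumed, and $Y$ may be a function of $X$.
The choice $Y\equiv1$ gives the setting of \cite{Guo}.

Let $L$ be the local time of $Y$ at zero, normalized by Tanaka's formula
\begin{equation}\label{eq:tanaka}
 |Y_t|=|Y_0|+\int_0^t\sgn(Y_{s-})\,dY_s
 +\sum_{s\le t}\bigl(|Y_s|-|Y_{s-}|-\sgn(Y_{s-})\Delta Y_s\bigr)+L_t.
\end{equation}
It is continuous, and $dL$ is carried by $\{Y=0\}$; see
\cite[Section IV.7]{Protter}. Lemma~\ref{lem:density} will show that almost
surely $Y$ vanishes at no grid point, so that \eqref{eq:grid} is well defined.
Set
\[
 N_n(t)=\max\{i:\tau_i^n\le t\},\qquad \eta_n(t)=\tau^n_{N_n(t)},\qquad
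 \mesh_n(t)=\max_i(\tau_{i+1}^n\wedge t-\tau_i^n\wedge t).
\]
The arrow $\st$ denotes stable convergence in law relative to $\F$. When we
mean a stable \emph{distribution}, we give its index.

\subsection{The long sampling intervals}

Let $\phi_u$ be the $N(0,u)$ density. For $\alpha<2$, define on
$\R^*=\R\setminus\{0\}$ a transition kernel and a function by
\[
 P(x,dy)=\phi_{|x|^{-\alpha}}(y-x)\,dy,\qquad
 G(x)=\int_0^{|x|^{-\alpha}}\phi_u(x)\,du.
\]
By Lemma~\ref{lem:chain}, $P$ has a unique $\sigma$-finite invariant measure
$\varpi$ with $\varpi(G)=1$. Put
\[
 \kappa_\alpha=\begin{cases}
  \int\phi_{|x|^{-\alpha}}(x)\,\varpi(dx),&\alpha<2,\\
  \sqrt{2\pi},&\alpha=2,\end{cases}
 \qquad
 \gamma_n=\begin{cases}n^{-(2-\alpha)/(2+\alpha)},&\alpha<2,\\
  (\log n)^{-2},&\alpha=2.\end{cases}
\]
The constant $\kappa_\alpha\in(0,\infty)$ depends on $\alpha$ only. Define
\begin{equation}\label{eq:Lambda}
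 A_t=\kappa_\alpha\int_0^t\Bigl(\frac{a_s}{v_s^2}\Bigr)^{2/(2+\alpha)}dL_s,
 \qquad \Lambda_t=2\int_0^ta_s^{-1/\alpha}\,dA_s.
\end{equation}
On an extension of the space, let $(s_j,u_j,B_j)$ be the points of a random
measure that, given $\F$, is Poisson with intensity
\[
 d\Lambda_s\otimes\alpha^{-1}u^{-1-1/\alpha}\,du\otimes\mathbb W(dB)
 \quad\text{on }\R_+\times(0,\infty)\times\mathcal C.
\]
Here $\mathbb W$ is Wiener measure on $\mathcal C=C([0,1];\R^{d'})$. Measures
on this space are tested against bounded continuous functions that vanish
outside some set $[0,T]\times[\eps,\infty)\times\mathcal C$. For
$u\in[0,1]$ let
$B_i^n(u)=(W_{\tau_i^n+uh_i^n}-W_{\tau_i^n})/\sqrt{h_i^n}$.

\begin{theorem}\label{thm:gaps}
Assume \textnormal{(ii)} and \textnormal{(iii)}, and let $t>0$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\alpha\le2$, then
 \[
  \sum_i\dirac_{(\tau_i^n,\,h_i^n/\gamma_n,\,B_i^n)}
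  \st\sum_j\dirac_{(s_j,u_j,B_j)}.
 \]
 In particular, $\mesh_n(t)/\gamma_n$ converges stably to a variable with
 conditional distribution function $u\mapsto\exp(-\Lambda_tu^{-1/\alpha})$.
\item If $\alpha>2$, then
 $\lim_{\eps\downarrow0}\limsup_n\Pp(\mesh_n(t)\le\eps,\ L_t>0)=0$.
\end{enumerate}
\end{theorem}

\subsection{Statistic and stable limit}

We say that $f:\R^d\to\R$ has \emph{order $p$ and principal part $f_0$} in two
cases. In the first, $p=2$ and $f=f_0$ is a quadratic form. In the second,
$p\ge3$, $f$ is $C^2$,
\begin{equation}\label{eq:f}
 f(0)=0,\qquad Df(0)=0,\qquad\norm{D^2f(x)}=o(\norm x)\quad(x\to0),
\end{equation}
and moreover $\norm{D^2f(x)}=O(\norm x^{p-2})$ and $f(x)=f_0(x)+o(\norm x^p)$
as $x\to0$, with $f_0$ continuous and positively homogeneous of degree $p$.
Thus $\norm x^p$ has order $p$ for $p=2$ and for $p>3$. Every $C^2$ function
satisfying \eqref{eq:f} has order $3$, with $f_0=0$. Put
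\[
 V_t^n(f)=\sum_{i<N_n(t)}f(X_{\tau^n_{i+1}}-X_{\tau_i^n}),\qquad
 F_t(f)=\sum_{s\le t}f(\Delta X_s)+\frac12\int_0^t\tr\bigl(D^2f(0)c_s\bigr)ds.
\]

Let $(T_k)$ enumerate the jumps of $X$. Take uniform variables $U_k$ on
$(0,1)$, standard Gaussian vectors $\Psi_k^\pm$ and a real Brownian motion
$W'$. They are independent of each other, of $\F$ and of the points
$(s_j,u_j,B_j)$. The classical limit and the new one are
\begin{align}
 Z_t(f)&=\sum_{T_k\le t}\frac{Df(\Delta X_{T_k})}{\sqrt{\theta_{T_k-}}}
  \Bigl(\sqrt{U_k}\,\sigma_{T_k-}\Psi_k^-+\sqrt{1-U_k}\,\sigma_{T_k}\Psi_k^+\Bigr)
  \notag\\
 &\qquad+\int_0^t\Bigl(\frac{\tr[(D^2f(0)c_s)^2]}{2\theta_s}\Bigr)^{1/2}dW'_s,
  \label{eq:Z}\\
 \mathcal S_t(f)&=\lim_{\eps\downarrow0}\sum_{s_j\le t,\ u_j>\eps}u_j^{p/2}
  \Bigl(f_0\bigl(\sigma_{s_j}B_j(1)\bigr)
   -\tfrac12\tr\bigl(D^2f(0)c_{s_j}\bigr)\Bigr).\label{eq:S}
\end{align}
The terms containing $D^2f(0)$ vanish unless $p=2$.

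\begin{theorem}\label{thm:main}
Assume \textnormal{(i)--(iii)} with $\alpha\le2$. Let $f$ have order $p$, and
put $\alpha_p=2(p-1)/(p+1)$. Then $Z_t(f)$ is well defined for
$\alpha\le\alpha_p$, and the limit \eqref{eq:S} exists in probability for
$\alpha\ge\alpha_p$. For each deterministic $t$, and jointly for finitely many,
\begin{align*}
 \sqrt n\,\bigl(V_t^n(f)-F_t(f)\bigr)&\st Z_t(f)&&\text{if }\alpha<\alpha_p,\\
 \sqrt n\,\bigl(V_t^n(f)-F_t(f)\bigr)&\st Z_t(f)+\mathcal S_t(f)
  &&\text{if }\alpha=\alpha_p,\\
 \gamma_n^{-p/2}\bigl(V_t^n(f)-F_t(f)\bigr)&\st\mathcal S_t(f)
  &&\text{if }\alpha_p<\alpha\le2.
\end{align*}
\end{theorem}

Multiplying all the $u_j$ by $x$ has the same effect as multiplying $\Lambda$
by $x^{1/\alpha}$. Hence, given $\F$, the variable $\mathcal S_t(f)$ is
strictly stable of index $2/(p\alpha)$. For $f(x)=\norm x^p$ it is
nondegenerate exactly on the event $\{\int_0^t\norm{\sigma_s}\,dL_s>0\}$.

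\subsection{The variance-optimal grid for a stochastic integral}

Let $d=d'=1$, let $X$ be continuous, and consider the error
\[
 \mathcal E_t^n=\int_0^t\bigl(H(s,X_s)-H(\eta_n(s),X_{\eta_n(s)})\bigr)\,dX_s.
\]
For a nondegenerate intensity, $\sqrt n\,\mathcal E^n_t$ has asymptotic
conditional variance $\frac12\int_0^t(\partial_xH)^2\sigma^4\theta^{-1}ds$,
and $N_n(t)\sim n\int_0^t\theta\,ds$; see \cite{LR}. By the Cauchy--Schwarz
inequality, the product of the two integrals is smallest for
\begin{equation}\label{eq:opt}
 \theta_s=|\partial_xH(s,X_s)|\,\sigma_s^2.
\end{equation}
This is (ii) with $\alpha=1$, $a=\sigma^2$ and $Y_s=\partial_xH(s,X_s)$.
Let $L$ and $(s_j,u_j,B_j)$ refer to these data. With derivatives evaluated at
$(s_j,X_{s_j})$, set
\[
 \Upsilon_j=\sigma_{s_j}\int_0^1\Bigl(u\,\partial_tH
  +\tfrac12\sigma_{s_j}^2B_j(u)^2\,\partial_x^2H\Bigr)dB_j(u).
\]

\begin{theorem}\label{thm:hedge}
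Let $X$ be real and continuous and satisfy \textnormal{(H)}. Suppose that
$\sigma$ satisfies \eqref{eq:holder} and $\inf_{s\le t}|\sigma_s|>0$ for all
$t$. Let $H\in C^3(\R_+\times\R)$. Suppose that $\partial_xH$ and
$\partial_x^2H$ have no common zero and that $\partial_xH(0,X_0)\ne0$.
Use the intensity \eqref{eq:opt} and the steps
$h_i^n=(n\theta_{\tau_i^n})^{-1}\wedge\bar h_n$, where the deterministic caps
$\bar h_n\in(0,\infty]$ satisfy $n\bar h_n\to\infty$ and
$n^{1/3}\bar h_n\to\bar h\in[0,\infty]$. Then, for each $t$,
$N_n(t)/n\ip\int_0^t\theta_s\,ds$ and
\begin{equation}\label{eq:hedge}
 \sqrt n\,\mathcal E_t^n\st\int_0^t\sqrt{\theta_s/2}\,dW'_s
  +\sum_{s_j\le t}(u_j\wedge\bar h)^{3/2}\,\Upsilon_j.
\end{equation}
Suppose also that $\Pp(L_t>0)>0$. Then the series is almost surely zero if and
only if $\bar h=0$. Without a cap, it is conditionally symmetric stable of
index $2/3$, and $\E|\sqrt n\,\mathcal E^n_t|^{2/3}\to\infty$.
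\end{theorem}

\begin{remark}
Theorem~\ref{thm:hedge} does not contradict \cite{LR}, where the intensity is
strictly positive. Theorems~\ref{thm:main} and~\ref{thm:hedge} concern fixed
times only. We do not identify a limit law for $\alpha>2$, and we know no
closed form for $\kappa_\alpha$ when $\alpha<2$.
\end{remark}

\section{The role of the order of vanishing}\label{sec:role}

The following consequences show what can and what cannot replace the local
bound on $1/\theta$.

\begin{proposition}[Zeros of order at most one]
Assume \textnormal{(i)--(iii)}. If $\alpha\le1$, then
$\sqrt n(V_t^n(f)-F_t(f))\st Z_t(f)$ for every $C^2$ function satisfying
\eqref{eq:f}. If $1<\alpha\le2$ and
$\Pp(\int_0^t\norm{\sigma_s}\,dL_s>0)>0$, there is such a function for which
the sequence is not tight.
\end{proposition}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:main} with $p=3$. Then
$\alpha_p=1$ and $\mathcal S_t(f)=0$. For the second, take $f(x)=\norm x^p$
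with $p>3$ so close to $3$ that $\alpha_p<\alpha$. Then
$\sqrt n\,\gamma_n^{p/2}\to\infty$, and $\mathcal S_t(f)>0$ with positive
probability.
\end{proof}

In the next two statements $X=Y=1+W$ is a real Brownian motion, $a\equiv1$ and
$f(x)=x^2$. Thus $F_t(f)=t$, and $\{L_t>0\}$ is almost surely the event that
$X$ hits zero before $t$.

\begin{proposition}[An integrable reciprocal is not enough]
Let $\theta=|X|^\alpha$ with $2/3<\alpha<1$. Then
$\E\int_0^t\theta_s^{-1}ds<\infty$ and $\mesh_n(t)\ip0$. Nevertheless
$\sqrt n\,|V_t^n(f)-t|\to\infty$ in probability on $\{L_t>0\}$.
\end{proposition}

\begin{proof}
The expectation is finite because $\alpha<1$, and the mesh vanishes by
Theorem~\ref{thm:gaps}. Since $\alpha>\alpha_2$, we have
$\sqrt n\,\gamma_n\to\infty$. On $\{L_t>0\}$ the conditional law of
$\mathcal S_t(f)$ has no atom.
\end{proof}

\begin{proposition}[A smooth intensity with a logarithmic rate]
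Let $\theta=X^2$. For every $u>0$,
\[
 \Pp\bigl((\log n)^2\,\mesh_n(t)\le u\bigr)\longrightarrow
 \E\exp\bigl(-2\sqrt{2\pi/u}\;L_t\bigr).
\]
Moreover, $(\log n)^2(V_t^n(f)-t)$ converges stably to a variable that, on
$\{L_t>0\}$, is conditionally nondegenerate and stable of index $1/2$.
\end{proposition}

\begin{proof}
Here $\Lambda=2\sqrt{2\pi}\,L$. Apply Theorems~\ref{thm:gaps}
and~\ref{thm:main} with $\alpha=p=2$.
\end{proof}

\section{Grid points near the zeros of the intensity}\label{sec:zeros}

\subsection{Localization and the sampling intervals}

We first make the volatility of $Y$ nondegenerate everywhere. Adjoin to $W$ an
independent Brownian coordinate $W^0$, and replace $(Y,a)$ by
$(e^{W^0}Y,e^{-\alpha W^0}a)$. This does not change $\theta$. The new Brownian
coefficient is $e^{W^0}(\sigma^Y,Y)$, so (iii) persists and $v$ is now locally
bounded away from zero. Integration by parts in \eqref{eq:tanaka} shows that
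the new local time is $\int e^{W^0}dL$. Since $dL$ is carried by $\{Y=0\}$,
neither $\Lambda$ nor the event $\{L_t>0\}$ changes.

Next we localize as in \cite[Lemma 4.4.9]{JP}. From a localizing time on, we
remove the drifts and jumps and freeze $\sigma,\sigma^Y,a$ at their left
limits. Grids, statistics and limits are unaffected before that time. We may
therefore assume the following from now on. The processes $b,b^Y,\sigma$ are
bounded, and $a,v,|Y_0|$ are bounded above and away from zero. We have
$\norm\delta\le\Gamma$ and $|\delta^Y|\le\Gamma^Y$ for bounded deterministic
functions with $\int(\Gamma^2+(\Gamma^Y)^\beta)\,d\lambda<\infty$. Finally,
\eqref{eq:holder} holds with $R_m=\infty$. We compensate all jumps, which
keeps the drifts bounded.

Fix a horizon $T$. The constants $c,K>0$ do not depend on $n$, which is always
taken large. Write $\E_S=\E[\,\cdot\mid\F_S]$, and put $k=2$ if $\alpha<2$ and
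$k=4$ if $\alpha\ge2$. There is $\iota>0$ such that, for finite stopping times
$S$ and $\F_S$-measurable $h\le T+1$,
\begin{equation}\label{eq:euler}
\begin{gathered}
 \E_S\sup_{u\le h}|Y_{S+u}-Y_S|^k\le Kh^{k/2},\\
 \E_S\Bigl[\bigl|Y_{S+h}-Y_S-\sigma^Y_S(W_{S+h}-W_S)\bigr|
  +\sqrt h\,|v_{S+h}-v_S|\Bigr]\le Kh^{1/2+4\iota}.
\end{gathered}
\end{equation}
Indeed, \eqref{eq:holder} extends to such $S$ and $h$ by right continuity, and
the compensated jumps have conditional $L^\beta$ norm at most $Kh^{1/\beta}$.

We drop the index $n$ and write $y_i,a_i,v_i,\E_i$ for
$Y_{\tau_i},a_{\tau_i},v_{\tau_i},\E_{\tau_i}$. Step $i$ is the interval
$(\tau_i,\tau_{i+1}]$, and $\Delta_i$ denotes an increment over it. Unless
stated otherwise, sums run over $\tau_i\le T$. The two spatial scales are
\[
 r=n^{-1/(2+\alpha)},\qquad
 w=\begin{cases}r^2,&\alpha<2,\\ r^2\log n,&\alpha=2,\\
  n^{-1/\alpha},&\alpha>2.\end{cases}
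\]
In terms of these,
\begin{equation}\label{eq:h}
 h_i=r^2a_i^{-1}|y_i/r|^{-\alpha},\qquad\text{and}\qquad
 h_i=\gamma\,a_i^{-1}|y_i/w|^{-\alpha}\quad\text{if }\alpha\le2.
\end{equation}

\subsection{A local limit theorem}

We need the probability that a step of spatial size $r$ ends in a window of
the much smaller size $w$. Weak convergence cannot provide it.

\begin{lemma}\label{lem:density}
Let $S$ be a finite stopping time and let $h\in(0,\infty)$ be
$\F_S$-measurable. Given $\F_S$, the variable $Y_{S+h}$ has a density
$\ell_{S,h}\le K(h\wedge1)^{-1/2}$. If $h\le1$, then for all $x$
\begin{align}
 |\ell_{S,h}(x)-\phi_{v_S^2h}(x-Y_S)|&\le Kh^{\iota-1/2},\label{eq:llt}\\
 \ell_{S,h}(x)&\le Kh^{-1/2}\bigl(\sqrt h/|x-Y_S|\bigr)^k.\label{eq:decay}
\end{align}
\end{lemma}

\begin{proof}
We use only \eqref{eq:euler}, the bounds on $v$ and the Brownian property of
$W$. After passing to a regular conditional law of the shifted paths, we may
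take $S=0$ and $h,Y_0,v_0$ deterministic. Let $h\le1$. For $\eps>0$ put
\[
 D=\sup_{s\le h}\sup_x\sqrt s\;\E\phi_{\eps^2}(Y_s-x)<\infty.
\]
Then $\Pp(Y_s\in I)\le KD|I|/\sqrt s$ for intervals $I$ of length at least
$\eps$. The values $s<2\eps^2$ contribute at most $1$ to the supremum.

Fix $x$ and $s\in[2\eps^2,h]$. Choose $J\ge1$ with
$2^{-J}s\in[\eps^2,2\eps^2)$. Put $t_j=s-2^{-j}s$ for $0\le j\le J$,
$t_{J+1}=s$, and
\[
 \Theta_j=\phi_{\eps^2+v_{t_j}^2(s-t_j)}(Y_{t_j}-x).
\]
Let $l=t_{j+1}-t_j$, so that $l\ge\eps^2$. The variances in $\Theta_j$ and
$\Theta_{j+1}$ are comparable to $l$. By Gaussian convolution,
\[
 \Theta_j=\E_{t_j}\phi_{\eps^2+v_{t_j}^2(s-t_{j+1})}
  \bigl(Y_{t_j}+\sigma^Y_{t_j}(W_{t_{j+1}}-W_{t_j})-x\bigr).
\]
The second line of \eqref{eq:euler} and the mean value theorem give
$|\E_{t_j}\Theta_{j+1}-\Theta_j|\le Kl^{4\iota-1/2}$. By Chebyshev's
inequality, both $\Theta_j$ and $\E_{t_j}\Theta_{j+1}$ are at most
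$Kl^{-1/2}(1+|Y_{t_j}-x|/\sqrt l)^{-2}$. The geometric mean of these bounds,
with weights $1/4$ and $3/4$, is
\[
 |\E_{t_j}\Theta_{j+1}-\Theta_j|
 \le Kl^{\iota-1/2}\bigl(1+|Y_{t_j}-x|/\sqrt l\bigr)^{-3/2}.
\]
For $j=0$ this is at most $Ks^{\iota-1/2}$. For $j\ge1$ we have $t_j\ge s/2$,
and cutting $\R$ into intervals of length $\sqrt l$ bounds the expectation by
$KDl^\iota/\sqrt s$. Summation over $j$ yields
\[
 \bigl|\E\phi_{\eps^2}(Y_s-x)-\phi_{\eps^2+v_0^2s}(Y_0-x)\bigr|
 \le K(1+D)s^{\iota-1/2}.
\]
Hence $D\le K+Kh^\iota D$. There is thus $h_0>0$ such that $D\le K$ for
$h\le h_0$, uniformly in $\eps$. Letting $\eps\to0$ gives the density, its
bound and \eqref{eq:llt} for $h\le h_0$. For larger $h$, condition at time
$h-h_0$.

For \eqref{eq:decay}, let $I$ be an interval at distance $z>0$ from $Y_0$, and
put $t_j=h-2^{-j}h$ for all $j\ge0$. Almost surely $Y_{t_j}\to Y_h$. So
$Y_h\in I$ forces $|Y_{t_j}-Y_{t_{j-1}}|\ge z/(2j^2)$ for some $j\ge1$. Apply
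Markov's inequality to this increment and the density bound from time $t_j$:
\[
 \Pp(Y_h\in I)\le K\sum_{j\ge1}\Bigl(\frac{j^42^{-j}h}{z^2}\Bigr)^{k/2}
  \frac{|I|}{\sqrt{2^{-j}h}}\le K|I|\,h^{-1/2}(\sqrt h/z)^k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:loctime}
Let $S$ and $h$ be as in \eqref{eq:euler}, and let $\Delta L=L_{S+h}-L_S$. Then
\[
 \E_S(\Delta L)^2\le Kh,\qquad
 \E_S\Delta L\le K\sqrt h\,(\sqrt h/|Y_S|)^k,\qquad
 \E_S\Delta L=\int_0^{v_S^2h}\phi_u(Y_S)\,du+o(\sqrt h).
\]
The last remainder is uniform in $S$ and $\omega$ as $h\to0$.
\end{lemma}

\begin{proof}
The jump terms in \eqref{eq:tanaka} are nonnegative, which gives the first
bound. The process $L$ does not increase before $Y$ has moved by $|Y_S|/2$.
Applying the first bound from that time, together with \eqref{eq:euler}, gives
the second. Each jump term is at most
$2|\Delta Y_s|\ind_{\{|Y_{s-}|\le|\Delta Y_s|\}}$. By Lemma~\ref{lem:density},
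the conditional mean of their sum is at most
$K\sqrt h\int\Gamma^Y(\sqrt h\wedge\Gamma^Y)\,d\lambda=o(\sqrt h)$. Thus
$\E_S\Delta L=\E_S|Y_{S+h}|-|Y_S|+o(\sqrt h)$. Now use \eqref{eq:euler} and
$\int|y+z|\phi_s(z)\,dz-|y|=\int_0^s\phi_u(y)\,du$.
\end{proof}

\subsection{Counting the grid points near zero}

Let $\ell_i=\ell_{\tau_i,h_i}$ be the conditional density of $y_{i+1}$. Its
Gaussian approximation at zero and an envelope are
\[
 \hat\ell_i=\phi_{v_i^2h_i}(y_i),\qquad
 \bar\ell_i=\begin{cases}1/r,&|y_i|\le2r,\\
  h_i^{-1/2}(\sqrt{h_i}/|y_i|)^k,&|y_i|>2r.\end{cases}
\]
By \eqref{eq:h} and the two preceding lemmas,
\begin{equation}\label{eq:env}
 \hat\ell_i+\sup_{|y|\le r}\ell_i(y)\le K\bar\ell_i\le K/r,\qquad
 \E_i\Delta_iL\le Kr^2\bar\ell_i\quad\text{if }|y_i|\ge r.
\end{equation}
Put $\mathcal O(u)=\E\sum_i(h_i\wedge r^2)\ind_{\{|y_i|\le u\}}$.

\begin{lemma}\label{lem:count}
We have $\mathcal O(u)\le Ku$ for $u\ge r$. For $M\ge2$, for Borel $g\ge0$
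vanishing outside $[-r,r]$, and for any sequence $\eps_n\to0$,
\begin{gather}
 \E\sum_i\bar\ell_i\le\frac Kw,\qquad
 \E\sum_i\bar\ell_i\ind_{\{|y_i|\notin[r/M,Mr]\}}\le\frac{KM^{-c}}w,
 \label{eq:tail}\\
 \E\sum_ig(y_i)\le\frac Kw\int g(y)\,dy,\label{eq:first}\\
 w\,\E\sum_i\sup_{|y|\le\eps_nr}|\ell_i(y)-\hat\ell_i|\longrightarrow0.
 \label{eq:flat}
\end{gather}
\end{lemma}

\begin{proof}
Put $\nu=1/r$ if $\alpha<2$, and $\nu=1+\E\sum_i\ind_{\{|y_i|\le r\}}$ if
$\alpha\ge2$.

\emph{Step 1: occupation bounds.}
Let $|y_i|\le u$ and $s\le r^2$. By \eqref{eq:euler}, $|Y_{\tau_i+s}|\le Ku$
with conditional probability at least $1/2$. Therefore
$\mathcal O(u)\le2\int_0^{T+1}\Pp(|Y_s|\le Ku)\,ds\le Ku$.

For $\alpha\ge2$ we also have $\mathcal O(u)\le Ku^2\nu$. It suffices to show
this for small $u$. If $|y_i|\le u$, then by \eqref{eq:llt} the continuous
process $Y$ reaches zero at a stopping time $S\in[\tau_i,\tau_i+u^2]$ with
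conditional probability at least $c$. Let $\tau_j\le S<\tau_{j+1}$. Either
$|y_j|\le r$, or $\tau_{j+1}-S\le Kr^2$. In the second case, \eqref{eq:llt}
applied at $S$ gives $|y_{j+1}|\le r$ with conditional probability at least
$c$. So the window $[\tau_i,\tau_i+Ku^2]$ contains a grid point with
$|y_j|\le r$ with conditional probability at least $c$. Cover the grid points
with $|y_i|\le u$ from left to right by disjoint windows of this kind. All but
the last end before $T$, so their expected number is at most $K\nu$. Each
contributes at most $Ku^2$ to the sum defining $\mathcal O(u)$.

\emph{Step 2: the bounds with $\nu/r$ in place of $1/w$.}
The steps with $|y_i|\le2r$ have expected number at most
$K\mathcal O(2r)/r^2\le K\nu$. On the shell $2^{j-1}r<|y_i|\le2^jr$, the
length $h_i$ is comparable to $r^22^{-j\alpha}$. By Step~1, this shell
contributes to $\E\sum\bar\ell_i$ at most
\[
 K(\nu/r)\,2^{-j(1-\alpha/2)}\quad(\alpha<2),\qquad
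 K(\nu/r)\,2^{-j(2+\alpha/2)}\quad(\alpha\ge2).
\]
This gives the first bound in \eqref{eq:tail} and the part $|y_i|>Mr$ of the
second. Since $|y_0|>r$, conditioning at the previous grid point and using
\eqref{eq:env} gives \eqref{eq:first}. In particular
$\E\sum\ind_{\{|y_i|<r/M\}}\le K\nu/M$, which completes \eqref{eq:tail}.

\emph{Step 3: $\nu/r\le K/w$.}
Only $\alpha\ge2$ and $\nu\ge4$ need an argument. Fix $M$ so large that
$\E\sum\ind_{\{r/M\le|y_i|\le r\}}\ge\nu/4$. For these steps, \eqref{eq:llt}
gives $\ell_i\ge c/r$ on $[-r,r]$. If $K_0n^{-1/\alpha}\le|y_j|\le r$ with
$K_0$ large, then $h_j$ is small and $|y_j|\le K\sqrt{h_j}$. In that case
Lemma~\ref{lem:loctime} gives $\E_j\Delta_jL\ge c\sqrt{h_j}$. Consequently
\[
 K\ge\E L_{T+2}\ge\frac{c\,\nu}r\int_{K_0n^{-1/\alpha}}^r(ny^\alpha)^{-1/2}dy
 \ge\frac{c\,\nu w}r.
\]

\emph{Step 4: proof of \eqref{eq:flat}.}
If $|y_i|\in[r/M,Mr]$, then by \eqref{eq:llt} the supremum is at most
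$K_M(r^{2\iota}+\eps_n)\bar\ell_i$. The other steps are controlled by
\eqref{eq:env} and \eqref{eq:tail}. Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

By \eqref{eq:first}, $\Pp(\min_i|y_i|\le w/M)\le K/M$ if $\alpha\le2$. In view
of \eqref{eq:h},
\begin{equation}\label{eq:mesh}
 \max_{\tau_i\le T}h_i=O_\Pp(\gamma)\qquad(\alpha\le2).
\end{equation}

\subsection{A law of large numbers in local time}

We use the following result \cite[Theorem 10.4.4]{MT}. A recurrent irreducible
Markov chain has a nonzero $\sigma$-finite measure $\varpi$ with
$\varpi P\le\varpi$. This measure is unique up to a constant factor, and it is
invariant.

\begin{lemma}\label{lem:chain}
For $\alpha<2$, the kernel $P$ is Lebesgue-irreducible and recurrent. Its
invariant measure gives finite positive integrals to $G$ and to
$x\mapsto\phi_{|x|^{-\alpha}}(x)$.
\end{lemma}

\begin{proof}
Irreducibility is clear. Let $C=\{1\le|y|\le2\}$. Then
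\begin{equation}\label{eq:compare}
 \phi_{|x|^{-\alpha}}(y-x)\le KP(x,C)\qquad(x\ne0,\ |y|\le1).
\end{equation}
For $|x|\ge2$ this follows from the monotonicity of the Gaussian density. For
$|x|<2$ it holds because the variance is at least $1/4$.

Realize the chain by sampling a Brownian motion. The sampling times tend to
infinity, because the path is locally bounded. After any sampling time, wait
for the next zero of the path. Either the current step started in $[-1,1]$, or
it ends within one time unit. In the latter case it ends in $[-1,1]$ with
probability at least $c$. By L\'evy's zero--one law, the chain visits $[-1,1]$
infinitely often. By \eqref{eq:compare} and the conditional Borel--Cantelli
lemma, it visits $C$ infinitely often. Finally, $\inf_{x\in C}P(x,B)>0$ for
every set $B$ of positive Lebesgue measure. This proves recurrence, and also
$\varpi(C)<\infty$.

Integrating \eqref{eq:compare} shows that
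$\int\phi_{|x|^{-\alpha}}(y-x)\,\varpi(dx)$, which is a density of $\varpi$,
is bounded on $[-1,1]$. The value $y=0$ gives the second integral. For the
first, $G(x)\le|x|^{-\alpha/2}$ is integrable on $[-1,1]$, and
$G(x)\le\phi_{|x|^{-\alpha}}(x)$ for $|x|\ge1$.
\end{proof}

\begin{proposition}\label{prop:lln}
If $\alpha\le2$, then $w\sum_{\tau_i\le t}\hat\ell_i\ip A_t$ for every $t\le T$.
\end{proposition}

\begin{proof}
Put $\rho_s=(v_s^2/a_s)^{1/(2+\alpha)}$ and $\rho_i=\rho_{\tau_i}$, so that
$dA=\kappa_\alpha\rho^{-2}dL$. In this proof sums run over $\tau_i\le t$.
We shall use the following fact. If increasing processes converge in
probability at each time to a continuous limit, then so do the integrals of a
bounded c\`adl\`ag process against them.

\emph{The case $\alpha<2$.}
Let $x_i=y_i/(r\rho_i)$. Then $v_i^2h_i=(r\rho_i)^2|x_i|^{-\alpha}$. Consider
the random measures
\[
 \Pi_n=r\sum_i\rho_i\dirac_{x_i}\quad\text{on }\R^*.
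\]
Since $\mathcal O(u)\le Ku$, the expected number of steps with $|x_i|\le M$ is
at most $K_M/r$. So $(\Pi_n)$ is tight for the vague topology. Let $(\Pi,L_t)$
be a subsequential limit in law of $(\Pi_n,L_t)$. We show that
$\Pi=L_t\varpi$. Choose nonnegative $\chi_M\in C_c(\R^*)$ increasing to $1$,
with $\chi_M=1$ on $\{1/M\le|x|\le M\}$.

Let $0\le g\in C_c^1(\R^*)$. A shift of the index gives
\[
 \Pi_n(g)=r\sum_i\rho_{i+1}\,g\bigl(y_{i+1}/(r\rho_{i+1})\bigr)+O(r).
\]
Replacing $\rho_{i+1}$ by $\rho_i$ costs at most
$Kr\sum|\Delta_i\rho|\ind_{\{|y_{i+1}|\le Kr\}}$. This is $o_\Pp(1)$, because
for each $\eps$ the number of steps with $|\Delta_i\rho|>\eps$ is pathwise
bounded in $n$. Now multiply the $i$th term by $\chi_M(x_i)\le1$, and replace
it by its conditional mean. The martingale error has variance at most $K_Mr$.
By \eqref{eq:llt},
\[
 \Pi_n(g)\ge\Pi_n(\chi_MPg)-o_\Pp(1).
\]
Let $n\to\infty$ and then $M\to\infty$, for a countable dense family of
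functions $g$. We obtain $\Pi P\le\Pi$ almost surely, so $\Pi$ is a random
multiple of $\varpi$.

The multiple is determined by local time. By \eqref{eq:env} and
\eqref{eq:tail}, the steps with $|y_i|>Mr$ carry expected local time at most
$KM^{-c}$. By Lemma~\ref{lem:loctime} and \eqref{eq:first}, those with
$|y_i|<r/M$ carry, up to time $T$, at most
\[
 \frac Kw\int_0^{r/M}r\,(y/r)^{-\alpha/2}\,dy\le KM^{\alpha/2-1}.
\]
If $\chi_M(x_i)>0$, Lemma~\ref{lem:loctime} gives
$\E_i\Delta_iL=r\rho_iG(x_i)+o(r)$ and $\E_i(\Delta_iL)^2\le K_Mr^2$. Therefore
\[
 \lim_{M\to\infty}\limsup_n\E\bigl[|L_t-\Pi_n(\chi_MG)|\wedge1\bigr]=0.
\]
By monotone convergence $\Pi(G)=L_t$, that is, $\Pi=L_t\varpi$.

It follows that $\Pi_n(g)\ip L_t\varpi(g)$ for $g\in C_c(\R^*)$. By
\eqref{eq:tail} this extends to $g(x)=\phi_{|x|^{-\alpha}}(x)$, for which it
reads $w\sum\rho_i^2\hat\ell_i\ip\kappa_\alpha L_t$. Integrating $\rho^{-2}$
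proves the claim.

\emph{The case $\alpha=2$.}
Let $\eps_n=1/\log n$ and $I=\{y:w\le|y|\le\eps_nr\}$. By \eqref{eq:first},
with probability tending to one no step has $|y_i|<\eps_nw$. By
Lemma~\ref{lem:loctime} and \eqref{eq:env}--\eqref{eq:first}, the other steps
with $y_i\notin I$ carry expected local time at most
$K(r^2/w)(1+\log(1/\eps_n))\to0$.

For $y_i\in I$, both $h_i$ and $|y_i|/\sqrt{h_i}$ tend to zero uniformly, and
$v_i\sqrt{h_i}=\rho_i^2r^2/|y_i|$. Hence
\[
 \E_i\Delta_iL=\bigl(\sqrt{2/\pi}+o(1)\bigr)\rho_i^2r^2/|y_i|.
\]
Moreover, \eqref{eq:first} gives $\E\sum r^2|y_i|^{-1}\ind_I(y_i)\le K$ and
$\E\sum r^4y_i^{-2}\ind_I(y_i)\le K\gamma$. The latter bound shows that the
martingale error vanishes. After integrating $\rho^{-2}$ we get
\[
 \sum_i\frac{r^2}{|y_i|}\ind_I(y_i)\ip\sqrt{\frac\pi2}\int_0^t\rho_s^{-2}\,dL_s.
\]
Shift the index, at a cost of at most $r^2/w$, and condition at the previous
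grid point. The martingale error again has variance at most $K\gamma$. Since
$\int_Ir^2|y|^{-1}dy\sim w/2$, \eqref{eq:flat} shows that the left side equals
$\frac w2\sum\hat\ell_i+o_\Pp(1)$. This is the claim, with
$\kappa_2=\sqrt{2\pi}$.
\end{proof}

\section{Joint stable convergence of the local marks}\label{sec:marks}

In this section and the next, $\alpha\le2$. Fix $\eps\in(0,1)$. We call step
$i$ \emph{regular} if $|y_i|>\eps$, \emph{long} if $|y_i|\le w/\eps$, and
\emph{intermediate} otherwise. Regular steps have $h_i\le K_\eps/n$.

Three objects must converge together. The first records the long steps:
\[
 \mathcal N_n=\sum_{i\ge0}\dirac_{(\tau_i,\,y_i/w,\,B_i)}.
\]
It is tested against bounded continuous functions with compact support in the
first two variables.

The second describes the jumps. Fix $E_0\subset E$ with
$\lambda(E_0)<\infty$, and let $S_1<S_2<\cdots$ be the atoms of
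$N^0_t=\mu((0,t]\times E_0)$. If $S_j$ lies in step $i$, put
\[
 \xi_j^n=\Bigl(\frac{S_j-\tau_i}{h_i},\
  \frac{W_{S_j}-W_{\tau_i}}{\sqrt{S_j-\tau_i}},\
  \frac{W_{\tau_{i+1}}-W_{S_j}}{\sqrt{\tau_{i+1}-S_j}}\Bigr).
\]
Let $\mathcal J=\{j:S_j\le T,\ |Y_{S_j-}|>\eps\}$. Since $Y_s$ has a density,
almost surely $|Y_{s-}|\notin\{0,\eps\}$ for almost every $s$ and at every
atom of $\mu$. By \eqref{eq:mesh}, with probability tending to one,
$\mathcal J$ indexes exactly the atoms in regular steps, and these atoms lie
in distinct steps.

The third is a quadratic sum. For a bounded adapted c\`adl\`ag process $\Xi$
of symmetric matrices, let
\[
 C_n=\sum_{i\text{ regular}}\varsigma_i,\qquad
 \varsigma_i=\sqrt n\,\bigl(\Delta_iW^\top\Xi_{\tau_i}\Delta_iW
  -h_i\tr\Xi_{\tau_i}\bigr).
\]

\begin{proposition}\label{prop:joint}
The triple $(\mathcal N_n,(\xi_j^n)_{j\in\mathcal J},C_n)$ converges stably.
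Given $\F$, the three limits are independent. The first is Poisson with
intensity $dA_s\,dy\,\mathbb W(dB)$. The second consists of independent copies
of $(U_1,\Psi_1^-,\Psi_1^+)$. The third is centered Gaussian with variance
$\Sigma=2\int_0^T\tr(\Xi_s^2)\,\theta_s^{-1}\ind_{\{|Y_s|>\eps\}}\,ds$.
\end{proposition}

\begin{proof}
Let $g\ge0$ be bounded and continuous, and zero unless $s\le T$ and
$1/R\le|y|\le R$. Let the $\varphi_j$ be continuous with values in $[1/2,1]$,
all but finitely many being identically $1$. Write $\bar\varphi_j$ for the
mean of $\varphi_j(U_1,\Psi_1^-,\Psi^+_1)$, and put
\[
 \psi(s,y)=1-\int e^{-g(s,y,B)}\,\mathbb W(dB),\qquad
 \Phi=\exp\Bigl(-\iint\psi\,dy\,dA-\frac\Sigma2\Bigr)
  \prod_{j\in\mathcal J}\bar\varphi_j.
\]
We prove that
\begin{equation}\label{eq:target}
 e^{-\mathcal N_n(g)+\mathrm iC_n}\prod_{j\in\mathcal J}\varphi_j(\xi_j^n)
 \longrightarrow\Phi\quad\text{weakly in }L^2(\Pp).
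\end{equation}
This suffices. The restriction $|y|\ge1/R$ is removed by \eqref{eq:first}.
Under any bounded density, each component then converges in law, by Laplace
functionals in the case of $\mathcal N_n$ \cite[Theorem 4.11]{Kal}. The
products in \eqref{eq:target} identify the joint limit.

\emph{Step 1: centered factors.}
Put $\psi_i=\psi(\tau_i,y_i/w)$ and $\bar\psi_i=\E_i\psi_{i+1}$. Note that
$\sup\psi<1$ and $\bar\psi_i\le Kw\bar\ell_i\le Kw/r\to0$. By \eqref{eq:flat},
\eqref{eq:mesh} and Proposition~\ref{prop:lln},
\begin{equation}\label{eq:comp}
 \sum_i\bar\psi_i=w\sum_i\hat\ell_i\int\psi(\tau_{i+1},y)\,dy+o_\Pp(1)
 \ip\iint\psi\,dy\,dA.
\end{equation}
Define $1+\zeta_i'=(1-\psi_{i+1})/(1-\bar\psi_i)$ and
\[
 1+\zeta_i=\begin{cases}
  e^{-g(\tau_i,y_i/w,B_i)}/(1-\psi_i),&\text{if step $i$ is not regular},\\
  e^{\mathrm i\varsigma_i}/\E_ie^{\mathrm i\varsigma_i},
   &\text{if it is regular and contains no atom},\\
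  \varphi_j(\xi_j^n)/\bar\varphi_j,
   &\text{if it is regular and $S_j$ is its only atom},\\
  1,&\text{otherwise}.\end{cases}
\]
Given $\F_{\tau_i}$, the length $h_i$ is known, and the increments of $W$ and
$N^0$ are independent with their usual laws. Hence
$\E_i\zeta_i=\E_i[\zeta_i\Delta_iN^0]=0$. The $\zeta_i$ are bounded, and they
vanish unless $h_i\le K\gamma$. By \eqref{eq:first} and the bound
$h_i\le K_\eps/n$ on regular steps,
\begin{equation}\label{eq:zeta}
 \E\sum_i|\zeta_i|^2\le K,\qquad
 \E\sum_i\norm{\E_i[\zeta_i\Delta_iW]}\le K(\sqrt\gamma+n^{-1/2}).
\end{equation}
For the second bound, note that $\varsigma_i$ is even in $\Delta_iW$, and that
the one-atom case contributes at most $Kh_i^{3/2}$.

\emph{Step 2: asymptotic orthogonality.}
Let $\mathcal M$ be the class of martingales $M$ that are bounded above and
away from zero and satisfy $\langle M,W\rangle=\int u_s\,ds$ with $u$ bounded.
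Their terminal values span a dense subspace of $L^2(\F_\infty)$. To see this,
split a bounded martingale into $\int u\,dW$ and a part orthogonal to $W$, and
stop so that both are bounded. Then truncate $u$, stop again and add
constants. We claim that for $M\in\mathcal M$
\begin{equation}\label{eq:orth}
 \E\sum_i\bigl|\E_i[M_{\tau_{i+1}}(\zeta_i+\zeta_i'+\zeta_i\zeta_i')]\bigr|
 \longrightarrow0.
\end{equation}

Consider first $\E_i[M_{\tau_{i+1}}\zeta_i]=\E_i[\zeta_i\Delta_iM]$. Let
$\tilde N^0$ be the compensated process, and write
$M=M_0+\int u\,dW+\int u'\,d\tilde N^0+M^\perp$. By predictable
representation, $\zeta_i$ is a stochastic integral with respect to
$(W,\tilde N^0)$ over step $i$, so $M^\perp$ does not contribute. By the
Cauchy--Schwarz inequality and \eqref{eq:zeta}, we may take $u$ and $u'$
bounded and elementary. The finitely many steps that contain one of their
break points contribute $O(\sqrt\gamma)$. The other steps are covered by the
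second bound in \eqref{eq:zeta}.

Next let $\mathbb Q$ have density $M_\infty/\E M_\infty$. By Girsanov's
theorem, $W$ is a $\mathbb Q$-Brownian motion plus a bounded drift.
Conditional expectations of nonnegative variables under $\Pp$ and $\mathbb Q$
are comparable. So \eqref{eq:euler}, and with it Lemma~\ref{lem:density},
holds under $\mathbb Q$. Step~4 of the proof of Lemma~\ref{lem:count} then
gives \eqref{eq:flat} for the $\mathbb Q$-densities, with the same
$\hat\ell_i$. Hence $\E\sum|\E_i^{\mathbb Q}\psi_{i+1}-\bar\psi_i|\to0$. This
deals with $\zeta_i'$, because
\[
 \E_i[M_{\tau_{i+1}}\zeta_i']
 =M_{\tau_i}\,\frac{\bar\psi_i-\E_i^{\mathbb Q}\psi_{i+1}}{1-\bar\psi_i}.
\]

Finally, $\zeta_i=0$ unless $|y_i|\le Rw$ or $|y_i|>\eps$, and
$\E_i|\zeta_i'|\le Kw\bar\ell_i$. So $\E\sum|\zeta_i\zeta_i'|\to0$ by
\eqref{eq:tail}. This proves \eqref{eq:orth}.

\emph{Step 3: the product.}
Let $D_l=\prod_{i<l}(1+\zeta_i)(1+\zeta_i')$. The factors $1-\psi_i$
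telescope. On regular steps,
\[
 \E_ie^{\mathrm i\varsigma_i}=1-nh_i^2\tr(\Xi_{\tau_i}^2)+O(h_in^{-1/2}).
\]
The products of these numbers stay bounded away from zero, and the full
product tends to $e^{-\Sigma/2}$. Fix $K_0$, and let $J$ be the first $l$ with
$\tau_l>T$ or $\sum_{i<l}\bar\psi_i>K_0$. Then $\sup_{l\le J}|D_l|$ is bounded
by a constant. By \eqref{eq:orth}, for $M\in\mathcal M$,
\[
 \E[M_\infty(D_J-1)]=\E\sum_{i<J}D_i\,
  \E_i[M_{\tau_{i+1}}(\zeta_i+\zeta_i'+\zeta_i\zeta_i')]\longrightarrow0.
\]
Hence $D_J\to1$ weakly in $L^2$. On the event $\{\iint\psi\,dy\,dA<K_0\}$,
\eqref{eq:comp} shows that $\Phi D_J$ differs from the left side of
\eqref{eq:target} by $o_\Pp(1)$. Here we use that the $\varsigma_i$ of the
finitely many regular steps with atoms tend to zero. Letting $K_0\to\infty$
proves \eqref{eq:target}.
\end{proof}

Since $A$ is continuous, the time coordinates of the limiting points are
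almost surely continuity points of any given c\`adl\`ag process on $\Omega$.
Stable convergence therefore allows us to attach $a_{\tau_i}$,
$\sigma_{\tau_i}$ and $X_{\tau_i}$ to the points of $\mathcal N_n$. Together
with \eqref{eq:mesh}, it also gives
\begin{equation}\label{eq:osc}
 \max_{i\text{ long}}\ \sup_{\tau_i\le s\le\tau_{i+1}}
 \norm{\sigma_s-\sigma_{\tau_i}}\ip0.
\end{equation}

\section{Some key lemmas}\label{sec:lemmas}

Let $e_i(f)=f(\Delta_iX)-\Delta_iF(f)$ be the error made on step $i$. We fix
$t<T$, and sums of the $e_i$ run over $\tau_{i+1}\le t$. This condition and
the type of the step are $\F_{\tau_i}$-measurable. If $p\ge3$, we may modify
$f$ outside a large ball so that it has compact support. Then
$\norm{D^2f(x)}\le K\norm x^{p-2}$ for all $x$.

\subsection{Intermediate steps}

\begin{lemma}\label{lem:inter}
For every $m>1$,
\[
 \lim_{\eps\downarrow0}\limsup_n\frac1{n^{1-m}+\gamma^m}\,
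 \E\sum_{i\text{ intermediate}}h_i^m=0.
\]
\end{lemma}

\begin{proof}
If $r<|y_i|\le\eps$, then $h_i^m\le K(h_i\wedge r^2)(n|y_i|^\alpha)^{1-m}$.
Using $\mathcal O(u)\le Ku$ on dyadic shells, we see that these steps
contribute at most
\[
 Kn^{1-m}\int_r^{2\eps}y^{-\alpha(m-1)}\,dy.
\]
If $\alpha(m-1)<1$, this is at most $K\eps^{1-\alpha(m-1)}n^{1-m}$. Otherwise
it is at most $Kr^{2m-1}\log n$, which is $o(\gamma^m)$ because then
$\alpha m>1$.

By \eqref{eq:h} and \eqref{eq:first}, the steps with $w/\eps<|y_i|\le r$
contribute at most
\[
 K\gamma^m\int_{1/\eps}^{r/w}y^{-\alpha m}\,dy.
\]
If $\alpha m>1$, this is at most $K\eps^{\alpha m-1}\gamma^m$. Otherwise it is
at most $Kr^{2m-1}\log n$, which is $o(n^{1-m})$ because then
$\alpha(m-1)<1$.
\end{proof}

In the presence of jumps, the first moment of $e_i(f)$ need not be of order
$h_i^{p/2}$. A fractional moment has the right scaling. For $p=3$ the next
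proof reduces to the It\^o estimate used in \cite{Guo,JP}.

\begin{lemma}\label{lem:frac}
Let $p\ge3$ and $q=2/(p-1)$. Let $f\in C^2$ satisfy $f(0)=0$, $Df(0)=0$ and
$\norm{D^2f(x)}\le K_f\norm x^{p-2}$ for all $x$. Then, on $\{h_i\le1\}$,
\[
 \E_i|e_i(f)|^q\le KK_f^q\,h_i^{1+q/2}.
\]
\end{lemma}

\begin{proof}
We may take $K_f=1$. On step $i$ write $\bar X_s=X_s-X_{\tau_i}$ and
$X^*=\sup_s\norm{\bar X_s}$. Then $\E_i(X^*)^2\le Kh_i$ and
$\norm{\Delta X_s}\le2X^*$. Expanding $f(x+y)$ about the larger of $x$ and $y$
gives
\[
 |f(x+y)-f(x)-f(y)-Df(x)y|\le K\norm x\norm y^2(\norm x+\norm y)^{p-3}.
\]
By It\^o's formula, $|e_i(f)|\le|\mathsf M|+K(X^*)^{p-3}\mathsf R$. Here
$\mathsf M$ is the integral of $Df(\bar X_{s-})$ against the martingale part
of $X$ over the step, and
\[
 \mathsf R=\int_{\tau_i}^{\tau_{i+1}}(\norm{\bar X_s}+\norm{\bar X_s}^2)\,ds
  +\sum_{\tau_i<s\le\tau_{i+1}}\norm{\bar X_{s-}}\norm{\Delta X_s}^2.
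\]
We have $\E_i\mathsf R\le Kh_i^{3/2}$ and $(p-3)q=2(1-q)$. By H\"older's
inequality,
\[
 \E_i\bigl[(X^*)^{(p-3)q}\mathsf R^q\bigr]
 \le\bigl(\E_i(X^*)^2\bigr)^{1-q}(\E_i\mathsf R)^q\le Kh_i^{1+q/2}.
\]
Also $\langle\mathsf M\rangle\le Kh_i(X^*)^{2(p-1)}$. Lenglart's inequality
gives $\E_i|\mathsf M|^q\le K\E_i\langle\mathsf M\rangle^{q/2}\le
Kh_i^{q/2}\E_i(X^*)^2$.
\end{proof}

\subsection{Long steps}

Let $X^c=\int\sigma\,dW$. As $h\to0$, in $\F_S$-conditional probability and
uniformly in the stopping time $S$,
\begin{equation}\label{eq:small}
 \sup_{u\le h}\norm{(X-X^c)_{S+u}-(X-X^c)_S}
 +\Bigl(\sum_{S<s\le S+h}\norm{\Delta X_s}^2\Bigr)^{1/2}=o_\Pp(\sqrt h).
\end{equation}
Indeed, a jump with $\Gamma>h^{1/4}$ occurs with probability at most
$K\sqrt h$, and the compensator of such jumps is at most $Kh^{3/4}$. The
remaining jumps contribute a second moment $o(h)$.

\begin{lemma}\label{lem:long}
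Uniformly over the long steps and over $s\in[\tau_i,\tau_{i+1}]$,
\begin{gather*}
 X_s-X_{\tau_i}=\sigma_{\tau_i}(W_s-W_{\tau_i})+o_\Pp(\sqrt\gamma),\\
 e_i(f)=h_i^{p/2}\Bigl(f_0\bigl(\sigma_{\tau_i}B_i(1)\bigr)
  -\tfrac12\tr\bigl(D^2f(0)c_{\tau_i}\bigr)\Bigr)+o_\Pp(\gamma^{p/2}).
\end{gather*}
\end{lemma}

\begin{proof}
The expected number of long steps is bounded, by \eqref{eq:first}. So
\eqref{eq:small} and \eqref{eq:mesh} apply to all of them at once. By
\eqref{eq:osc}, the integral of $\sigma_s-\sigma_{\tau_i}$ against $W$ over
the long steps has quadratic variation $o_\Pp(\gamma)$. It is therefore
uniformly $o_\Pp(\sqrt\gamma)$, which proves the first formula. The second
follows from the first, from \eqref{eq:osc}, and from the bound
$\sum|f(\Delta X_s)|\le K(\sum\norm{\Delta X_s}^2)^{p/2}$.
\end{proof}

\subsection{Regular steps}

Let $Z_t^\eps(f)$ be given by \eqref{eq:Z}, with both the sum and the integral
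restricted to times at which $|Y_{s-}|>\eps$.

\begin{lemma}\label{lem:regular}
Jointly with $\mathcal N_n$, we have
$\sqrt n\sum_{i\text{ regular}}e_i(f)\st Z_t^\eps(f)$.
\end{lemma}

\begin{proof}
Let $E_0=\{\Gamma>1/l\}$, $X''=(\delta\ind_{E_0})\star\mu$ and $X'=X-X''$.
Time integrals in this proof run over the regular steps. On these steps
$\E\int\norm{\sigma_s-\sigma_{\eta_n(s)}}^2ds\to0$ by dominated convergence.

\emph{Step 1: a step containing an atom.}
If the atom $S$ of $N^0$ lies in a regular step $i$, then
\begin{equation}\label{eq:atom}
 \sqrt n\,\Delta_iX'=\sqrt n\,\sigma_{S-}(W_S-W_{\tau_i})
  +\sqrt n\,\sigma_S(W_{\tau_{i+1}}-W_S)+o_\Pp(1).
\end{equation}
For the part after $S$, use \eqref{eq:small} for $X'$ and the right continuity
of $\sigma$. For the part before $S$, put
$\mathsf R_s=X'_s-X'_{\tau_i}-\sigma_{\tau_i}(W_s-W_{\tau_i})$ on step $i$.
By compensation, the expected sum of $\sqrt n\norm{\mathsf R_{S-}}\wedge1$
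over these atoms is
$\lambda(E_0)\,\E\int(\sqrt n\norm{\mathsf R_s}\wedge1)\,ds$. This tends to
zero by \eqref{eq:small} and the It\^o isometry, and
$\sigma_{\tau_i}\to\sigma_{S-}$. Finally $nh_i\to1/\theta_{S-}$, so
Proposition~\ref{prop:joint} identifies the limit of \eqref{eq:atom} as the
mark in \eqref{eq:Z}.

\emph{Step 2: $p\ge3$.}
Suppose first that $f$ vanishes on the ball of radius $2/l$. For large $n$,
only steps containing an atom contribute. For these,
$e_i(f)=f(\Delta X_S+\Delta_iX')-f(\Delta X_S)$, and the claim follows from
Step~1 and Taylor's formula. In general, let $\chi$ be smooth, compactly
supported and equal to one on the ball of radius $2$. By \eqref{eq:f}, the
function $f_l(x)=f(x)\chi(lx)$ satisfies $\norm{D^2f_l(x)}\le K_l\norm x$ with
$K_l\to0$. Lemma~\ref{lem:frac} with $p=3$ gives
$\sqrt n\,\E\sum_{\text{regular}}|e_i(f_l)|\le K_\eps K_l$. The same bound
holds for the mean of $|Z^\eps_t(f_l)|$. Apply the first case to $f-f_l$ and
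let $l\to\infty$.

\emph{Step 3: $p=2$.}
Put
\[
 \mathcal B(U,V)=\sqrt n\sum_{i\text{ regular}}\int_{\tau_i}^{\tau_{i+1}}
  (U_{s-}-U_{\tau_i})^\top D^2f(0)\,dV_s.
\]
The sum in the lemma is $\mathcal B(X,X)$. For large $n$ we have
$\mathcal B(X'',X'')=0$, and $\mathcal B(X',X'')+\mathcal B(X'',X')$ is the
sum of $\sqrt n\,Df(\Delta X_S)\Delta_iX'$ over the atoms. Step~1 applies to
this sum.

Write $X'=X_0+X^c+X^d+\int b'\,ds$, where $X^d$ is the compensated sum of the
jumps outside $E_0$ and $b'$ is bounded for fixed $l$. Freezing $\sigma$ gives
$\mathcal B(X^c,X^c)=C_n+o_\Pp(1)$, with
$\Xi=\frac12\sigma^\top D^2f(0)\sigma\,\ind_{[0,t)}$. By the isometry, the
other terms of $\mathcal B(X',X^c+X^d)$ have second moment at most
$K_\eps\int_{E_0^c}\Gamma^2d\lambda+o(1)$.

It remains to treat the drift. On regular steps the process
$\sqrt n(X'_s-X'_{\eta_n(s)})$ is bounded in $L^2(\Pp\otimes ds)$. Its
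integral over step $i$ has conditional mean $O(\sqrt n\,h_i^2)$ and
conditional variance $O(nh_i^3)$. So its integral over any fixed time interval
tends to zero in $L^2$. Approximating $b'$ in $L^2(\Pp\otimes ds)$ by bounded
step processes gives $\mathcal B(X',\int b'\,ds)\ip0$. Now apply
Proposition~\ref{prop:joint} and let $l\to\infty$.
\end{proof}

\section{Proofs of the theorems}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:gaps}]
(a) By \eqref{eq:h}, the point process in the theorem is the image of
$\mathcal N_n$ under $(s,y,B)\mapsto(s,a_s^{-1}|y|^{-\alpha},B)$. The set
$\{y:a_s^{-1}|y|^{-\alpha}>u\}$ has length $2(a_su)^{-1/\alpha}$. The claim
thus follows from Proposition~\ref{prop:joint}, the remark after its proof,
and \eqref{eq:Lambda}. Almost surely no limiting point has time coordinate
$t$, which gives the statement about the mesh.

(b) By \eqref{eq:env} and \eqref{eq:tail}, the steps with $|y_i|>r$ carry
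expected local time at most $Kr^2/w$. This tends to zero when $\alpha>2$. By
Lemma~\ref{lem:loctime} and \eqref{eq:first}, the steps with $|y_i|\le r$ and
$h_i\le\eps$ carry at most
\[
 Kn^{1/\alpha}\int_{c(n\eps)^{-1/\alpha}}^\infty(ny^\alpha)^{-1/2}\,dy
 \le K\eps^{1/2-1/\alpha}.
\]
On $\{\mesh_n(t)\le\eps\}$, these two kinds of steps cover $(0,t-2\eps]$.
Hence, for every $x>0$,
\[
 \limsup_n\Pp(\mesh_n(t)\le\eps,\ L_{t-2\eps}>x)\le K\eps^{1/2-1/\alpha}/x.
\]
Let $\eps\downarrow0$ and then $x\downarrow0$, using the continuity of $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $d_n=n^{-1/2}\vee\gamma^{p/2}$. The two terms are equal for
$\alpha=\alpha_p$. The second is negligible for $\alpha<\alpha_p$, and the
first is negligible for $\alpha>\alpha_p$.

\emph{Step 1: existence of the limits.}
By Lemma~\ref{lem:density}, $\E\int_0^T|Y_s|^{-x}ds<\infty$ for $0<x<1$. Let
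$\alpha\le\alpha_p$. If $p\ge3$, then $\alpha<2$ and
$\norm{Df(x)}\le K\norm x^2$, so the series in \eqref{eq:Z} converges
absolutely in $L^1$. If $p=2$, then $\alpha<1$, and both terms of \eqref{eq:Z}
exist in $L^2$. In both cases $Z_t^\eps(f)\to Z_t(f)$ as $\eps\downarrow0$.

Let $\alpha\ge\alpha_p$. If $p\ge3$, then $p\alpha>2$, and the series in
\eqref{eq:S} converges absolutely. If $p=2$, its terms are conditionally
centered, and $\int_0^1u^{1-1/\alpha}du<\infty$ because $\alpha\ge2/3$. So the
part with $u_j\le1$ converges in conditional $L^2$. In both cases the sum
$\mathcal S^\eps_t(f)$ over the points with $a_{s_j}u_j\ge\eps^\alpha$ also
tends to $\mathcal S_t(f)$.

\emph{Step 2: the last interval.}
Almost surely $Y_{t-}=Y_t\ne0$. By \eqref{eq:mesh}, it follows that
$t-\eta_n(t)=O_\Pp(1/n)$. The variation of $F(f)$ over $[t-x/n,t]$ has mean at
most $Kx/n$. Hence
\[
 V_t^n(f)-F_t(f)=\sum_ie_i(f)+O_\Pp(1/n).
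\]

\emph{Step 3: intermediate steps.}
Let $q=2/(p-1)$ and $m=1+q/2$, so that $m=pq/2$. Then
\[
 \E\Bigl|\sum_{i\text{ intermediate}}e_i(f)\Bigr|^q
 \le K\,\E\sum_{i\text{ intermediate}}h_i^m.
\]
For $p\ge3$ this follows from Lemma~\ref{lem:frac}, since $q\le1$. For $p=2$
we have $q=m=2$ and $e_i(f)=\int Df(X_{s-}-X_{\tau_i})\,dX_s$. In that case we
use the isometry for the martingale part and the Cauchy--Schwarz inequality
for the drift. Since $n^{1-m}+\gamma^m\le2d_n^q$, Lemma~\ref{lem:inter} shows
that the intermediate steps are negligible at scale $d_n$, as $n\to\infty$ and
then $\eps\downarrow0$.

\emph{Step 4: conclusion.}
For fixed $\eps$, Proposition~\ref{prop:joint} and Lemmas~\ref{lem:long}
and~\ref{lem:regular} give
\[
 \Bigl(\sqrt n\sum_{i\text{ regular}}e_i(f),\
  \gamma^{-p/2}\sum_{i\text{ long}}e_i(f)\Bigr)
 \st\bigl(Z_t^\eps(f),\mathcal S_t^\eps(f)\bigr).
\]
Divide the total error by $d_n$, and let $n\to\infty$ and then
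$\eps\downarrow0$. Steps 1--3 give the three assertions. For finitely many
times, apply the same argument to a linear combination, with the corresponding
linear combination of the processes $\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hedge}]
By It\^o's formula, $\partial_xH(s,X_s)$ has Brownian coefficient
$\sigma\,\partial_x^2H$. So (ii) and (iii) hold with $\alpha=1$. Here
$r=\gamma=n^{-1/3}$ and $w=n^{-2/3}$. We make the reductions of
Section~\ref{sec:zeros} and stop $H(s,X_s)$ at the localizing time. Before
that time the derivatives of $H$ are bounded along the path, and
$|\partial_xH(s,X_s)|\le K|Y_s|$. On step $i$ put
$\bar H_s=H(s,X_s)-H(\tau_i,X_{\tau_i})$.

\emph{Step 1: no cap.}
It\^o's formula gives $\E_i\bar H_s^2\le K(y_i^2h_i+h_i^2)$ when $h_i\le1$.
Also $n|y_i|h_i\le K$. So the contribution of the intermediate steps to
$\sqrt n\,\mathcal E_t^n$ has second moment at most
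\begin{equation}\label{eq:hedgeinter}
 Kn\,\E\sum_{i\text{ intermediate}}(y_i^2h_i^2+h_i^3)
 \le K\eps+Kn\,\E\sum_{i\text{ intermediate}}h_i^3.
\end{equation}
Since $n\gamma^3=1$, this is negligible by Lemma~\ref{lem:inter} with $m=3$.

On a regular step,
$\bar H_s=\partial_xH(\tau_i,X_{\tau_i})(X_s-X_{\tau_i})$ up to an error of
conditional $L^2$ norm $O(h_i)$. This error is negligible after scaling.
Step~3 of the proof of Lemma~\ref{lem:regular} then shows that the regular
steps contribute $C_n+o_\Pp(1)$, with
$\Xi=\frac12\sigma^2\partial_xH\,\ind_{[0,t)}$. By \eqref{eq:opt},
$2\Xi^2/\theta=\theta/2$ on $[0,t)$.

On a long step $|y_i|\sqrt\gamma=o(\gamma)$. Taylor's formula and
Lemma~\ref{lem:long} give, uniformly on these steps,
\[
 \bar H_s=(s-\tau_i)\,\partial_tH
  +\tfrac12\sigma_{\tau_i}^2(W_s-W_{\tau_i})^2\,\partial_x^2H+o_\Pp(\gamma),
\]
with derivatives evaluated at $(\tau_i,X_{\tau_i})$. We integrate this against
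$dX$. The drift contributes $O_\Pp(\gamma^2)$. By \eqref{eq:osc}, the
martingale errors have quadratic variation $o_\Pp(\gamma^3)$. Therefore
\[
 \sqrt n\int_{\tau_i}^{\tau_{i+1}}\bar H_s\,dX_s
 =\Bigl(\frac{h_i}\gamma\Bigr)^{3/2}\sigma_{\tau_i}\int_0^1
  \Bigl(u\,\partial_tH+\tfrac12\sigma^2_{\tau_i}B_i(u)^2\,\partial_x^2H\Bigr)dB_i(u)
  +o_\Pp(1).
\]
The last integral is a continuous function of the path $B_i$, because
\begin{equation}\label{eq:paths}
 \int_0^1u\,dB=B(1)-\int_0^1B\,du,\qquad
 \int_0^1B^2\,dB=\tfrac13B(1)^3-\int_0^1B\,du.
\end{equation}
The incomplete last step has length $O_\Pp(1/n)$ and is negligible. The series
in \eqref{eq:hedge} converges absolutely, since
$\int_0^1u^{3/2}u^{-2}du<\infty$. Apply Proposition~\ref{prop:joint} and let
$\eps\downarrow0$. This proves \eqref{eq:hedge} without a cap.

\emph{Step 2: the cap.}
Since $n\bar h_n\to\infty$, the cap eventually binds on no regular step. By
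passing to subsequences, we need only consider two cases.

Suppose that $\bar h_n/r^2\to\infty$. For each $M$, the cap eventually binds
on no step with $|y_i|\ge r/M$. The other steps enter Lemma~\ref{lem:count},
Propositions~\ref{prop:lln} and~\ref{prop:joint}, and Lemma~\ref{lem:inter}
only through the bounds $cr^2\le h_i\le K/(n|y_i|)$, which remain true. So
Step~1 applies, now with
$h_i/\gamma=(a_i|y_i/w|)^{-1}\wedge(\bar h_n/\gamma)$ on long steps.

Suppose instead that $\bar h_n=O(r^2)$, so that $\bar h=0$. Then
$n\sum h_i^3\le Kn\bar h_n^2\to0$, and the estimate \eqref{eq:hedgeinter}
disposes of all the steps that are not regular. For the regular ones we use
Proposition~\ref{prop:joint} with $g=0$, in which case its proof does not need
Lemma~\ref{lem:count} or Proposition~\ref{prop:lln}.

In both cases the mesh vanishes, and
$1/n=h_i\bigl(\theta_{\tau_i}\vee(n\bar h_n)^{-1}\bigr)$. Summing over $i$
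gives $N_n(t)/n\ip\int_0^t\theta_s\,ds$.

\emph{Step 3: the law of the series.}
By \eqref{eq:paths}, $\Upsilon_j$ is an odd function of $B_j$. It is almost
surely nonzero, because $\sigma\,\partial_x^2H\ne0$ at the zeros of $Y$. On
$\{L_t>0\}$, the series therefore has a nonzero symmetric conditional L\'evy
measure whenever $\bar h>0$. For $\bar h=\infty$, scaling shows that it is
stable of index $2/3$. The limit in \eqref{eq:hedge} then has an infinite
absolute moment of order $2/3$, and Fatou's lemma gives the last assertion.
\end{proof}

\end{document}
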